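\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\target}{\mathfrak{f}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Grad}{\mathcal{G}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Cell}{\mathcal{C}}
\newcommand{\Sad}{\mathcal{S}}
\newcommand{\Lev}{\mathcal{E}}
\newcommand{\Kink}{\mathcal{K}}

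\title{\Large\bfseries Gradient descent provably converges to local minima \\ in the training of shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cheridito, Jentzen, and Rossmannek showed that gradient descent for a shallow ReLU network with scalar input and affine target almost surely reaches zero loss if the width $N$ is even, the iterates converge, and the limiting loss lies below a threshold of order $N^{-4}$.
We prove a theorem that makes no assumption on the trajectory.
For every width, every sufficiently small stepsize, and almost every initialization in a given ball whose inner parameters dominate its outer weights, gradient descent converges to a local minimum.
For ReLU, this minimum is global as soon as one iterate has smaller loss than the best constant function, and this threshold is optimal.
For leaky ReLU, it is global without any threshold.
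Along the way, we show for every stepsize that all saddle points without degenerate neurons are avoided, including the nonstrict ones.
We also prove that gradient flow trajectories are bounded for all continuous piecewise polynomial targets.
\end{abstract}


\section{Introduction}

A proof that gradient descent finds a minimum of a nonconvex loss usually has two parts.
One shows that the iterates converge to a critical point, and one shows that this point is almost surely not a saddle point.
Both parts are well understood for smooth tame losses with bounded sublevel sets.
The loss of a rectified linear unit (ReLU) network is not smooth, and its sublevel sets are unbounded.

The second part rests on center-stable manifolds; \cite{LeeSimJorRecht2016,PanPil2017}.
Cheridito, Jentzen, and Rossmannek \cite{CJR} adapted this method to maps whose Jacobian may be singular and applied it to ReLU networks.
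Mu\c{s}at and Boumal have since weakened the hypotheses of the abstract theory further and covered line-search and vanishing stepsizes; \cite{MusBou2025,MusBou2026}.
Their theorems on gradient descent, like those in \cite{CJR}, concern strict saddle points, at which the Hessian has a negative eigenvalue.

The first part rests on {\L}ojasiewicz inequalities, which are applied to trajectories already known to be bounded; \cite{AbsMahAnd2005,EbeJenRieWeiss2021}.
For tame functions with a locally Lipschitz continuous gradient, it suffices to bound the trajectories of the gradient flow; \cite{Josz2023}.
But for shallow ReLU networks with Lipschitz continuous target, boundedness of the gradient flow was posed as an open problem in \cite{EbeJenRieWeiss2022}, even for a single hidden neuron, and without any hypothesis on the target it can fail; \cite{GalJenLin2022}.
Moreover, the gradient is not Lipschitz continuous near a \emph{degenerate} neuron, that is a neuron whose inner weight and bias both vanish.

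As a result, the known guarantees are conditional even for scalar input and an affine target.
Let $\Loss_*$ be the loss of the best constant function.
Then \cite[Theorem 1.2]{CJR} asserts, for even width $N$ and almost all stepsizes and initializations, that the loss tends to zero \emph{if} the iterates converge and \emph{if} the limiting loss is less than $\Loss_*/(N-1)^4$.
The threshold $\Loss_*$ is reached there under the additional hypothesis that the limit has no degenerate neurons.
The authors ask to remove that hypothesis, and they give a heuristic, based on the gradient flow, for initializations with $v_j^2<w_j^2+b_j^2$.
For the gradient flow with small initial loss, convergence of the loss to zero is known for bounded trajectories and for a single neuron; \cite{JenRie2023}.
Unconditional results in related settings use large width or many restarts \cite{ChizatBach2018,JenRie2022}, or they treat two neurons without biases under Gaussian input \cite{TinXieSol2026,LiLiWuWang2026}.

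Our main result makes the heuristic of \cite{CJR} rigorous and, in addition, proves the convergence that is assumed there.

\begin{theorem}
\label{thm_main}
Let $N\in\N$, $d=3N+1$, $\zeta\in[0,1)$, $K\in(0,\infty)$, let $\alpha<\beta$ be real numbers,
let $\target\colon[\alpha,\beta]\to\R$ be affine and not constant, and set $\Loss_*=[\target'(\alpha)]^2(\beta-\alpha)^3/12$.
For $\theta=(w,b,v,c)\in\R^N\times\R^N\times\R^N\times\R$, let
\begin{equation*}
\NN_\theta(x)=c+\sum_{j=1}^N v_j\max\{w_jx+b_j,\zeta(w_jx+b_j)\},
\qquad
\Loss(\theta)=\int_\alpha^\beta(\NN_\theta(x)-\target(x))^2\,dx.
\end{equation*}
Let $\Grad\colon\R^d\to\R^d$ agree with $\nabla\Loss$ on $U=\{\theta\colon (w_j,b_j)\ne0\text{ for all }j\}$,
let $\Theta_0^{\gamma,\theta}=\theta$ and $\Theta_{k+1}^{\gamma,\theta}=\Theta_k^{\gamma,\theta}-\gamma\Grad(\Theta_k^{\gamma,\theta})$, and let
\begin{equation*}
\Dom_K=\{\theta\in\R^d\colon\norm{\theta}\le K\text{ and }v_j^2<w_j^2+b_j^2\text{ for all }j\}.
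\end{equation*}
Then there exists $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$ and Lebesgue almost every $\theta\in\Dom_K$,
\begin{enumerate}[\rm (i)]\itemsep=0em
\item the sequence $(\Theta_k^{\gamma,\theta})_{k\in\N_0}$ converges to a local minimum of $\Loss$, whose loss is $0$ or $\Loss_*$;
\item this loss is $0$ if $\zeta>0$ or if $\Loss(\Theta_k^{\gamma,\theta})<\Loss_*$ for some $k\in\N_0$.
\end{enumerate}
\end{theorem}

The threshold in (ii) exceeds that of \cite[Theorem 1.2]{CJR} by the factor $(N-1)^4$, and it can be tested at initialization.
It cannot be raised for ReLU.
Indeed, networks in which all neurons are inactive form an open set with losses arbitrarily close to $\Loss_*$, and their realizations remain constant functions during training.

Theorem \ref{thm_main} combines two results.
The first one needs neither a small stepsize nor a condition on the initialization.

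\begin{theorem}
\label{thm_avoid}
In the setting of Theorem \ref{thm_main}, the following holds for every $\gamma\in(0,\infty)$ and Lebesgue almost every $\theta\in\R^d$.
If $(\Theta_k^{\gamma,\theta})_{k\in\N_0}$ converges to some $\theta^*\in U$, then $\theta^*$ is a local minimum of $\Loss$, and either $\Loss(\theta^*)=0$, or $\zeta=0$ and $\Loss(\theta^*)=\Loss_*$.
\end{theorem}

This contains \cite[Theorem 1.2]{CJR}, because for even $N$ a limit with loss in $(0,\Loss_*/(N-1)^4)$ lies in $U$ by \cite[Proposition 4.8.(ii)]{CJR}.
It strengthens \cite[Theorems 4.7 and 5.4]{CJR} in three ways.
There are no exceptional stepsizes.
The nonstrict saddle points left out there are covered.
And the leak parameter need not be small, which confirms an expectation stated in \cite{CJR,CJRlandscape}.

The second result holds for a larger class of targets and has no exceptional initializations in $\Dom_K$.

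\begin{theorem}
\label{thm_conv}
In the setting of Theorem \ref{thm_main}, allow $\target$ to be any continuous piecewise polynomial.
Then there exist $\gamma_0,M\in(0,\infty)$ such that, for all $\gamma\in(0,\gamma_0]$ and all $\theta\in\Dom_K$, the iterates $\theta_k=\Theta_k^{\gamma,\theta}$ lie in $\Dom_M$, satisfy
\begin{equation}
\label{eq_descent}
\Loss(\theta_{k+1})\le\Loss(\theta_k)-\tfrac{\gamma}{2}\norm{\nabla\Loss(\theta_k)}^2
\end{equation}
and $\sum_{k}\norm{\theta_{k+1}-\theta_k}\le M$, and converge to a critical point of $\Loss$ in $\Dom_M\subseteq U$.
\end{theorem}

Let us describe why the iterates stay bounded.
Projecting a Lipschitz function of one variable onto the piecewise affine functions generated by the neurons produces bounded coefficients, however close the breakpoints are.
It follows that $\norm{\theta}^2$ grows at most linearly with the arc length $s$ of the trajectory.
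On the other hand, a {\L}ojasiewicz inequality on a compactification of the parameter space bounds $\int(1+\norm{\theta})^{-3/2}\,ds$.
Together, these two facts bound $\norm{\theta}^{1/2}$.
The argument also applies to every trajectory of the gradient flow, and so it solves the problem from \cite{EbeJenRieWeiss2022} for continuous piecewise polynomial targets, uniform input, and every width; see Theorem \ref{thm_flow}.

That no neuron degenerates in the limit needs a separate argument.
The gradient flow conserves $w_j^2+b_j^2-v_j^2$; \cite{DuHuLee2018,Wojtowytsch2020}.
Gradient descent may lose a fraction of this quantity at every step.
We find a corrected version of its logarithm whose decrease is controlled by the length of the trajectory.

Some questions remain.
The constant $\gamma_0$ is not explicit.
For large stepsizes, or if the initialization violates $v_j^2<w_j^2+b_j^2$, we neither prove convergence nor exclude degenerate neurons in the limit.
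Boundedness of the gradient flow for general Lipschitz continuous targets also stays open.

\subsection{Structure}

Section \ref{sec_cone} provides a criterion for a set of trajectories to have measure zero.
In Section \ref{sec_networks}, we apply it to ReLU and leaky ReLU networks, prove Theorem \ref{thm_avoid}, and derive Theorem \ref{thm_main}.
The proof of Theorem \ref{thm_conv}, which does not depend on the analysis of saddle points, is given in Section \ref{sec_proof}.

\subsection{Notation}

The symbol $\norm{\cdot}$ stands for the Euclidean norm and the associated operator norm, and $\jap{\theta}=(1+\norm{\theta}^2)^{1/2}$.
The inner product and norm of $L^2([\alpha,\beta])$ are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_2$.
We put $\ell=\beta-\alpha$ and $\bar x=(x,1)\in\R^2$ for $x\in\R$.
The activation is $\sigma(z)=\max\{z,\zeta z\}$, with $\sigma'(z)=1$ for $z>0$ and $\sigma'(z)=\zeta$ for $z\le0$.
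A null set is a set of Lebesgue measure zero.


\section{A cone criterion}
\label{sec_cone}

The next lemma is a form of the classical invariant cone argument; \cite{HirPughShub1977}.
Expansion rates that tend to one in a nonsummable way appear in \cite[Theorem 2.6]{MusBou2026}, where they come from vanishing stepsizes.
For us, they will come from the slow approach to a nonstrict saddle point.
We need the hypothesis to be imposed only on moving convex sets, so we include the short proof.

\begin{lemma}
\label{lem_cone}
Let $F\colon\R^d\to\R^d$, let $P\ne0$ be an orthogonal projection, and let $Q=I-P$.
For $k\in\N_0$, let $W_k$ be an open convex subset of a fixed ball such that $F$ is $C^1$ on $W_k$, let $\epsilon_k\ge0$, and let $A_k$ be a linear map of $P\R^d$ into itself with $\norm{A_ky}\ge(1+5\epsilon_k)\norm{y}$ for all $y\in P\R^d$.
Assume that $\sum_k\epsilon_k=\infty$ and that for all $k$ and $x\in W_k$ there is a linear map $B$ of $Q\R^d$ into itself with
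\begin{equation*}
\norm{B}\le1\qquad\text{and}\qquad\norm{F'(x)-A_kP-BQ}\le\epsilon_k.
\end{equation*}
Then $Z=\{x\in\R^d\colon F^k(x)\in W_k\text{ for all }k\in\N_0\}$ is a null set.
\end{lemma}

\begin{proof}
Let $x,y\in Z$ be distinct and let $\delta_k=F^k(x)-F^k(y)$.
Integrating $F'$ along a segment in $W_k$ gives
\begin{equation*}
\norm{P\delta_{k+1}-A_kP\delta_k}\le\epsilon_k\norm{\delta_k},
\qquad
\norm{Q\delta_{k+1}}\le\norm{Q\delta_k}+\epsilon_k\norm{\delta_k}.
\end{equation*}
If $\norm{P\delta_k}\ge\norm{Q\delta_k}$, then $\norm{\delta_k}\le2\norm{P\delta_k}$, and hence $\norm{P\delta_{k+1}}\ge(1+3\epsilon_k)\norm{P\delta_k}\ge\norm{Q\delta_{k+1}}$.
Since $(\delta_k)$ is bounded and $\prod_k(1+3\epsilon_k)=\infty$, we must have $\norm{P\delta_0}<\norm{Q\delta_0}$.
Thus $Z$ is the graph of a Lipschitz function over a subset of the proper subspace $Q\R^d$.
\end{proof}


\section{Gradient descent for shallow ReLU and leaky ReLU networks}
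\label{sec_networks}

We work in the setting of Theorem \ref{thm_main} and write $u_j=(w_j,b_j)$ and $T=\mathrm{id}-\gamma\Grad$.
With the residual $R_\theta=\NN_\theta-\target$, we define for $u\in\R^2\setminus\{0\}$
\begin{equation*}
g_\theta(u)=2\int_\alpha^\beta\sigma'(u\cdot\bar x)R_\theta(x)\,\bar x\,dx,
\qquad
h_\theta(u)=2\int_\alpha^\beta\sigma(u\cdot\bar x)R_\theta(x)\,dx=u\cdot g_\theta(u).
\end{equation*}
The following terms are those of \cite{CJRlandscape}, except that we say kinked for type-2-active and add the notion of a cell.

\begin{definition}
Let $\theta\in U$.
If $w_j\ne0$, the \emph{breakpoint} of the $j^{th}$ neuron is $t_j=-b_j/w_j$.
The neuron is \emph{kinked} if it has a breakpoint in $(\alpha,\beta)$, and \emph{flat} if $v_j=0$.
It is \emph{inactive} if $\max_{x\in[\alpha,\beta]}u_j\cdot\bar x<0$, and \emph{semi-inactive} if this maximum is $0$.
A \emph{cell} is a connected component of
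\begin{equation*}
U_1=\{\theta\in\R^d\colon u_j\cdot\bar\alpha\ne0\ne u_j\cdot\bar\beta\text{ for all }j\}.
\end{equation*}
\end{definition}

There are finitely many cells.
They are open and convex, and all networks in a cell have the same kinked neurons.

\begin{lemma}
\label{lem_reg}
The following hold for every continuous target $\target$.
\begin{enumerate}[\rm (i)]\itemsep=0em
\item The function $h_\theta$ is $C^1$ on $\R^2\setminus\{0\}$ with gradient $g_\theta$. The loss is $C^1$ on $U$ with
\begin{equation*}
\nabla_{u_j}\Loss=v_jg_\theta(u_j),\qquad\partial_{v_j}\Loss=h_\theta(u_j),\qquad\partial_c\Loss=2\ip{R_\theta}{1}.
\end{equation*}
\item For every $M>0$ there is $\Lambda\ge1$ such that, for $\norm{\theta},\norm{\tilde\theta}\le M$ and $u,\tilde u\ne0$,
\begin{equation*}
\norm{g_\theta(u)}\le\Lambda,\qquad
\norm{g_\theta(u)-g_{\tilde\theta}(\tilde u)}\le\Lambda\Big(\norm{\theta-\tilde\theta}+\frac{\norm{u-\tilde u}}{\norm{u}}\Big),
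\end{equation*}
and such that $\nabla\Loss$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on the set of $\theta\in U$ with $\norm{\theta}\le M$ and $|v_j|\le2\norm{u_j}$ for all $j$.
\item The loss is $C^2$ on every cell $\Cell$. For a direction $\delta$ with components $\delta u_j,\delta v_j,\delta c$,
\begin{equation}
\label{eq_hessian}
\begin{split}
\tfrac12\delta^T\nabla^2\Loss(\theta)\delta
&=\Big\|\delta c+\sum_j\big(\delta v_j\,\sigma(u_j\cdot\bar x)+v_j\sigma'(u_j\cdot\bar x)\,\delta u_j\cdot\bar x\big)\Big\|_2^2\\
&\quad+\sum_j\delta v_j\,\delta u_j\cdot g_\theta(u_j)
+(1-\zeta)\sum_{j\text{ kinked in }\Cell}\frac{v_jR_\theta(t_j)}{|w_j|}(\delta u_j\cdot\bar t_j)^2.
\end{split}
\end{equation}
This formula extends the Hessian continuously to $\overline{\Cell}\cap U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\ne0$, the function $u\cdot\bar x$ has at most one zero, so (i) follows by dominated convergence.

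For (ii), let $\rho=\max_{x\in[\alpha,\beta]}\norm{\bar x}$.
If $(w,b)$ is a unit vector, then $|w|\ge1/(4\rho)$ or $|wx+b|\ge1/2$ on $[\alpha,\beta]$.
Hence $\{x\in[\alpha,\beta]\colon|wx+b|\le\epsilon\}$ has measure at most $(8\rho+2\ell)\epsilon$.
Now $\sigma'(u\cdot\bar x)\ne\sigma'(\tilde u\cdot\bar x)$ implies $|u\cdot\bar x|\le\rho\norm{u-\tilde u}$, so this happens on a set of measure at most $(8\rho+2\ell)\rho\norm{u-\tilde u}/\norm{u}$.
Since $\theta\mapsto R_\theta$ is locally Lipschitz in the supremum norm, the bounds on $g$ follow.
They imply the assertion on $\nabla\Loss$, because in (i) the vector $g_\theta(u_j)$ is multiplied by $v_j$ or $u_j$, and both have size at most $2\norm{u_j}$.

Formula \eqref{eq_hessian} is obtained by differentiating (i) with the Leibniz rule, and its last sum consists of the boundary terms at the breakpoints.
For the extension, note that $u\mapsto\sigma'(u\cdot\bar x)$ is continuous from $\R^2\setminus\{0\}$ to $L^2$, and that a neuron that is kinked in $\Cell$ has $w_j\ne0$ and $t_j\in[\alpha,\beta]$ on $\overline{\Cell}\cap U$.
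\end{proof}

For the rest of this section, $\target$ is affine and not constant.

\subsection{Non-degeneracy for every stepsize}

If $\zeta=0$, let $\Cell_0$ be the cell in which all neurons are inactive.
If $\zeta>0$, let $\Cell_0=\emptyset$.
As in \cite{CJR}, we use that the loss is piecewise rational.
To avoid exceptional stepsizes, we evaluate the Jacobian determinant at networks with a large outer bias.

\begin{lemma}
\label{lem_null}
Let $\gamma>0$. If $Z\subseteq\R^d\setminus\Cell_0$ is a null set, then so is $\bigcup_{k\in\N_0}T^{-k}(Z)$.
\end{lemma}

\begin{proof}
Since $T(\Cell_0)\subseteq\Cell_0$, the set $T^{-1}(Z)$ is again disjoint from $\Cell_0$, and it is enough to show that it is null.
Up to a null set, $\R^d\setminus\Cell_0$ is a finite union of open sets $O$, each given by a cell other than $\Cell_0$ and a strict ordering of the breakpoints of its kinked neurons.
The set $O$ is connected, as it becomes convex when kinked neurons are parametrized by $(w_j,t_j,v_j)$.
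On $O$, the loss is a rational function without poles.
We claim that $\det T'$ does not vanish identically on $O$.
Given the claim, $T$ is a local diffeomorphism on an open subset of $O$ of full measure, and a countable covering shows that $T^{-1}(Z)\cap O$ is null.

Let $J\ne\emptyset$ be the set of $j$ for which $\sigma'(u_j\cdot\bar x)$ does not vanish identically on $[\alpha,\beta]$.
On $O$, the loss does not depend on the other neurons.
Put $m_j=\ip{\sigma(u_j\cdot\bar x)}{1}$.
Since $\partial_{b_j}m_j>0$ for $j\in J$, we can choose $\theta\in O$ with $v=0$ and $m=(m_j)_{j\in J}\ne0$, leaving $c$ free.
By \eqref{eq_hessian}, the block of $T'(\theta)$ belonging to the inner parameters is the identity.
Taking its Schur complement yields
\begin{equation*}
\det T'(\theta)=\det\begin{pmatrix}\Delta&-2\gamma m\\-2\gamma m^T&1-2\gamma\ell\end{pmatrix},
\qquad
\Delta=I-2\gamma\Gamma-\gamma^2\operatorname{diag}\big(\norm{g_\theta(u_j)}^2\big)_{j\in J},
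\end{equation*}
where $\Gamma$ is the Gram matrix of the functions $\sigma(u_j\cdot\bar x)$, $j\in J$.
As $R_\theta=c-\target$, we have $\norm{g_\theta(u_j)}\to\infty$ for $c\to\infty$ and $j\in J$.
So, for large $c$, the matrix $\Delta$ is negative definite, and $m^T\Delta^{-1}m$ is nonzero and tends to zero.
Therefore $\det T'(\theta)=(1-2\gamma\ell-4\gamma^2m^T\Delta^{-1}m)\det\Delta$ is nonzero for large $c$, whether or not $2\gamma\ell=1$.
\end{proof}

Call a trajectory \emph{generic} if it stays in $U_1$ forever.
By Lemma \ref{lem_null} with $Z=\R^d\setminus U_1$, almost every initialization has a generic trajectory.

\subsection{Strict saddle points}

Let $\theta\in U$ be a critical point with $\Loss(\theta)>0$, and write $R=R_\theta$.
The derivatives in $c$ and $v$ give $\ip{R}{1}=\ip{R}{\NN_\theta}=0$.
Hence $\ip{R}{\target}=-\Loss(\theta)$, and so $\ip{R}{x}\ne0$.
If the $j^{th}$ neuron is not kinked, then $\sigma'(u_j\cdot\bar x)$ equals a constant $s$ on $(\alpha,\beta)$, and $g_\theta(u_j)=2s(\ip{R}{x},0)$.
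Criticality leaves two possibilities for such a neuron:
\begin{enumerate}[\rm (a)]\itemsep=0em
\item $w_j=v_j=0$ and $g_\theta(u_j)\ne0$;
\item $\zeta=0$, and the neuron is inactive or semi-inactive.
\end{enumerate}
In particular, a breakpoint at $\alpha$ or $\beta$ occurs only for $\zeta=0$ and a semi-inactive neuron.
Let $\Cell(\theta)$ be the unique cell that has $\theta$ in its closure and in which the semi-inactive neurons of $\theta$ are kinked.
Let $H(\theta)$ be the limit of $\nabla^2\Loss$ at $\theta$ from within $\Cell(\theta)$.

We call $\theta\in U$ a \emph{dead minimum} if $\zeta=0$, $c=\target(\frac{\alpha+\beta}{2})$, and every neuron is either inactive, or semi-inactive with $v_jR_\theta(t_j)>0$.
Such a point has loss $\Loss_*$ and is a local minimum.
Indeed, all nearby networks satisfy $v_j\sigma(u_j\cdot\bar x)(c-\target(x))\ge0$ on $[\alpha,\beta]$ for all $j$, so their loss is at least $\norm{c-\target}_2^2\ge\Loss_*$.
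Let
\begin{equation*}
\Sad=\{\theta\in U\colon\nabla\Loss(\theta)=0,\ \Loss(\theta)>0,\text{ and $\theta$ is not a dead minimum}\}.
\end{equation*}

The critical points were classified in \cite{CJRlandscape}, and the zigzag shape of the residual used below was found there.
What we add is an explicit direction of negative curvature that works for all $\zeta\in[0,1)$.

\begin{lemma}
\label{lem_strict}
Let $\theta\in\Sad$ and suppose $H(\theta)$ has no negative eigenvalue.
Then $\zeta=0$, $c=\target(\frac{\alpha+\beta}{2})$, and every neuron is inactive or semi-inactive.
Moreover, all semi-inactive neurons satisfy $v_jR_\theta(t_j)\ge0$, and at least one of them is flat.
\end{lemma}

\begin{proof}
Let $\Kink$ be the set of kinked neurons that are not flat.
By (a) and (b), no other neuron contributes to $\NN_\theta$ on $[\alpha,\beta]$.

Suppose $\Kink\ne\emptyset$.
Let $\tau_1<\dots<\tau_n$ be the distinct breakpoints of these neurons, let $\tau_0=\alpha$, $\tau_{n+1}=\beta$, and $\ell_i=\tau_{i+1}-\tau_i$.
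For $j\in\Kink$, we have $g_\theta(u_j)=0$.
The second coordinates of these equations and $\ip{R}{1}=0$ show that $R$ has mean zero on every $[\tau_i,\tau_{i+1}]$.
As $R$ is continuous, and affine on each of these intervals, there is $\varrho\ne0$ with
\begin{equation*}
R(\tau_i)=(-1)^i\varrho,\qquad R'=-2(-1)^i\varrho/\ell_i\quad\text{on }(\tau_i,\tau_{i+1}).
\end{equation*}
The continuous functions that are affine on each of these intervals form a space of dimension $n+2$.
In it, the functions $1$ and $\sigma(u_j\cdot\bar x)$, $j\in\Kink$, span a subspace of dimension at least $n+1$, which is orthogonal to $R$.
So this subspace is the orthogonal complement of $R$.
Let $\psi$ be the element of the space with
\begin{equation*}
\psi(\alpha)=3R(\alpha)/\ell_0,\qquad\psi(\tau_1)=\dots=\psi(\tau_n)=0,\qquad\psi(\beta)=-3R(\beta)/\ell_n.
\end{equation*}
The integral of $R\psi$ is $\varrho^2/2$ over the first interval and $-\varrho^2/2$ over the last one, so $\ip{R}{\psi}=0$.
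Since $\target'$ is a constant, we can therefore choose $\delta c$ and $\delta v_j$, $j\in\Kink$, with $\delta c+\sum_{j\in\Kink}\delta v_j\,\sigma(u_j\cdot\bar x)=\psi-\target'$.
Put $\delta u_j=(0,w_j)$ for $j\in\Kink$, and let all other components of $\delta$ vanish.

The function inside the norm in \eqref{eq_hessian} is now $R'+\psi$.
The integral of its square over $[\tau_i,\tau_{i+1}]$ is $\varrho^2/\ell_i$ for $i\in\{0,n\}$ and $4\varrho^2/\ell_i$ otherwise.
The second term of \eqref{eq_hessian} vanishes.
In the third term, the numbers $(1-\zeta)v_j|w_j|$ with $t_j=\tau_i$ add up to the jump of $R'$ at $\tau_i$.
Consequently,
\begin{equation*}
\tfrac12\delta^TH(\theta)\delta
=\frac{\varrho^2}{\ell_0}+\frac{\varrho^2}{\ell_n}+\sum_{i=1}^{n-1}\frac{4\varrho^2}{\ell_i}-\sum_{i=1}^n2\varrho^2\Big(\frac1{\ell_{i-1}}+\frac1{\ell_i}\Big)
=-\frac{\varrho^2}{\ell_0}-\frac{\varrho^2}{\ell_n}<0,
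\end{equation*}
a contradiction.

Thus $\Kink=\emptyset$, so $\NN_\theta=c=\target(\frac{\alpha+\beta}{2})$ and $\int_\alpha^tR\,dx\ne0$ for $t\in(\alpha,\beta)$.
A neuron that is kinked or of type (a) would be flat with $g_\theta(u_j)\ne0$.
Then $\delta v_j=1$ and $\delta u_j=-yg_\theta(u_j)$ would make \eqref{eq_hessian} negative for large $y$.
So all neurons are of type (b), and
\begin{equation}
\label{eq_dead_hessian}
\tfrac12\delta^TH(\theta)\delta=\ell\,(\delta c)^2+\sum_{j\text{ semi-inactive}}\frac{v_jR(t_j)}{|w_j|}(\delta u_j\cdot\bar t_j)^2.
\end{equation}
Hence $v_jR(t_j)\ge0$ for all semi-inactive neurons.
Since $\theta$ is not a dead minimum and $R(\alpha),R(\beta)\ne0$, one of them is flat.
\end{proof}

The following observation is taken from the proof of \cite[Lemma 4.2]{CJR}.

\begin{lemma}
\label{lem_trap}
A generic trajectory that converges to $\theta^*\in\Sad$ eventually stays in $\Cell(\theta^*)$.
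\end{lemma}

\begin{proof}
Only the semi-inactive neurons of $\theta^*$ need attention, so $\zeta=0$.
At points of $U_1$ near $\theta^*$, such a neuron is kinked or inactive.
An inactive neuron never moves again and would be inactive in the limit.
\end{proof}

\begin{proposition}
\label{prop_unstable}
Let $\gamma>0$.
The initializations whose trajectory converges to some $\theta^*\in\Sad$ with $\norm{I-\gamma H(\theta^*)}>1$ form a null set.
\end{proposition}

\begin{proof}
Fix a cell $\Cell$ and such a point $\theta^*$ with $\Cell(\theta^*)=\Cell$.
Then $\Cell\ne\Cell_0$, since $\theta^*$ is not a dead minimum.
Let $P$ be the spectral projection of the symmetric matrix $A=I-\gamma H(\theta^*)$ for the eigenvalues of modulus greater than $1$, and let $1+5\epsilon$ be the least of these moduli.
There is an open ball $V$ around $\theta^*$ such that $\norm{T'-A}\le\epsilon$ on $\Cell\cap V$.
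By Lemma \ref{lem_cone} with $W_k=\Cell\cap V$, the points whose trajectory stays in $\Cell\cap V$ form a null subset of $\Cell$.
Countably many such balls cover all points $\theta^*$ under consideration.
By Lemma \ref{lem_trap}, a generic trajectory converging to one of these points meets one of the countably many null sets.
Now apply Lemma \ref{lem_null}.
\end{proof}

\subsection{Nonstrict saddle points}

Fix $\gamma>0$.
Let $\Sad_0$ be the set of all $\theta^*\in\Sad$ that satisfy $\norm{I-\gamma H(\theta^*)}\le1$ and are the limit of a generic trajectory.
These points have the form described in Lemma \ref{lem_strict}.
The linearization at such a point does not expand any direction.
We show that the Jacobians along an approaching trajectory nevertheless expand by about $1+1/k$ at step $k$, which is enough for Lemma \ref{lem_cone}.

Let $\theta^*\in\Sad_0$.
Split its semi-inactive neurons into the flat ones $J_0\ne\emptyset$ and the others $J_1$.
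For $j\in J_0\cup J_1$, let $p_j\in\{\alpha,\beta\}$ be the breakpoint, and define the constants
\begin{equation*}
n_j=\frac{\bar p_j}{\norm{\bar p_j}},\qquad\kappa_j=\frac{2\norm{\bar p_j}^2R_{\theta^*}(p_j)}{|w_j^*|}\ne0
\end{equation*}
and the linear functions of $\theta$
\begin{equation*}
e_j=u_j\cdot n_j,\qquad X_j=\gamma\kappa_jv_j,\qquad Y_j=\gamma|\kappa_j|e_j/\sqrt2.
\end{equation*}
On $\Cell(\theta^*)$, we have $e_j>0$, and the part of $[\alpha,\beta]$ where $u_j\cdot\bar x>0$ is an interval with endpoint $p_j$ and length $\norm{\bar p_j}e_j/|w_j|$.
Hence, as $\theta\to\theta^*$ within $\Cell(\theta^*)$,
\begin{equation}
\label{eq_expansion}
\begin{gathered}
g_\theta(u_j)=e_j(\kappa_jn_j+o(1)),\qquad
h_\theta(u_j)=e_j^2(\kappa_j/2+o(1)),\\
\frac{2R_\theta(t_j)}{|w_j|}\,\bar t_j\bar t_j^{\,T}=\kappa_jn_jn_j^T+o(1).
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem_rates}
Let $(\theta_k)$ be a generic trajectory converging to $\theta^*\in\Sad_0$.
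For $j\in J_1$, we have $X_j(\theta^*)\in(0,1]$, and $e_j(\theta_k)$ decays exponentially.
For $j\in J_0$, we have $kX_j(\theta_k)\to1$ and $kY_j(\theta_k)\to1$.
\end{lemma}

\begin{proof}
Write $x_k=X_j(\theta_k)$ and $y_k=Y_j(\theta_k)$.
By Lemma \ref{lem_trap} and \eqref{eq_expansion}, $y_k$ is eventually positive, tends to zero, and
\begin{equation*}
y_{k+1}=y_k\big(1-(1+o(1))x_k\big),\qquad x_{k+1}=x_k-(1+o(1))y_k^2.
\end{equation*}
If $j\in J_1$, then $X_j(\theta^*)>0$ by Lemma \ref{lem_strict}, and the positive ratios $y_{k+1}/y_k$ tend to $1-X_j(\theta^*)$.
This proves the first claim.

If $j\in J_0$, then $x_k$ tends to zero and is eventually strictly decreasing, hence eventually positive.
Furthermore,
\begin{equation*}
y_k^2-y_{k+1}^2=(2+o(1))x_ky_k^2,\qquad x_k^2-x_{k+1}^2=(1+o(1))(x_k+x_{k+1})y_k^2.
\end{equation*}
Summing both relations from $k$ to infinity and using $x_{k+1}>0$ gives $y_k=O(x_k)$.
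Therefore $x_{k+1}/x_k\to1$, and the same summation now gives $y_k/x_k\to1$.
It follows that $1/x_{k+1}-1/x_k\to1$, so $kx_k\to1$.
\end{proof}

\begin{proposition}
\label{prop_nonstrict}
The initializations whose trajectory converges to a point of $\Sad_0$ form a null set.
\end{proposition}

\begin{proof}
Call $(\Cell(\theta^*),J_0,J_1)$ the type of $\theta^*\in\Sad_0$.
There are finitely many types, and the type determines the points $p_j$.
Fix $\theta^*$.
For $r>0$ and $k\in\N$, let $W_k$ be the open convex set of all $\theta\in\Cell(\theta^*)$ with
\begin{equation*}
\norm{\theta-\theta^*}<r,\qquad |kX_j-1|<r\text{ and }|kY_j-1|<r\text{ for }j\in J_0,\qquad e_j<k^{-2}\text{ for }j\in J_1.
\end{equation*}
We compute $\gamma\nabla^2\Loss$ on $W_k$ from \eqref{eq_hessian}.
For $j\in J_0\cup J_1$, the functions $\sigma(u_j\cdot\bar x)$ and $v_j\sigma'(u_j\cdot\bar x)\bar x$ are bounded and have $L^1$-norm $O(e_j^2+|v_j|e_j)=O(k^{-2})$.
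For the other neurons, they vanish.
So the first term of \eqref{eq_hessian} contributes the entry $2\gamma\ell$ in position $(c,c)$ and an error $O(k^{-2})$.

The remaining terms are block diagonal.
For $j\in J_1$, the block in the coordinates $(u_j,v_j)$ is $G_j(\theta)+O(k^{-2})$, where $G_j(\theta)$ equals $2\gamma v_jR_\theta(t_j)\bar t_j\bar t_j^{\,T}/|w_j|$ in the coordinates $u_j$ and is zero elsewhere.
The matrix $G_j(\theta)$ is symmetric of rank one, and for small $r$ its nonzero eigenvalue is close to $X_j(\theta^*)\in(0,1]$.
Hence $\norm{I-G_j(\theta)}\le1$.
For $j\in J_0$, \eqref{eq_expansion} shows that the block is $k^{-1}(B_j+o(1))$ as $r\to0$, uniformly in $k$ and $\theta\in W_k$, where
\begin{equation*}
B_j=\begin{pmatrix}n_jn_j^T&\sqrt2\operatorname{sign}(\kappa_j)n_j\\ \sqrt2\operatorname{sign}(\kappa_j)n_j^T&0\end{pmatrix}.
\end{equation*}
The eigenvalues of $B_j$ are $-1$, $0$, and $2$.

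Thus, we can fix $r$ and $k_0$ such that, for $k\ge k_0$ and $\theta\in W_k$, the matrix $T'(\theta)$ is within $1/(5k)$ of the symmetric block diagonal matrix with blocks
\begin{equation*}
1-2\gamma\ell,\qquad I-G_j(\theta)\ \ (j\in J_1),\qquad I-B_j/k\ \ (j\in J_0),\qquad I\ \ (j\notin J_0\cup J_1).
\end{equation*}
Here $|1-2\gamma\ell|\le1$ by \eqref{eq_dead_hessian} and the definition of $\Sad_0$.
Let $P\ne0$ be the orthogonal projection onto the sum of the $(-1)$-eigenspaces of the $B_j$.
The block matrix acts as multiplication by $1+1/k$ on the range of $P$ and has norm at most $1$ on its kernel.
Lemma \ref{lem_cone}, with $\epsilon_k=1/(5k)$ and the index started at $m$, shows that
\begin{equation*}
Z=\bigcup_{m\ge k_0}\{\theta\colon T^{k-m}(\theta)\in W_k\text{ for all }k\ge m\}
\end{equation*}
is a null subset of $\Cell(\theta^*)\ne\Cell_0$.

Now let a generic trajectory $(\theta_k)$ converge to a point $\tilde\theta\in\Sad_0$ of the same type as $\theta^*$.
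The two points have the same residual.
By Lemma \ref{lem_rates} applied at $\tilde\theta$, both $kX_j(\theta_k)$ and $kY_j(\theta_k)$, defined with the constants of $\theta^*$, tend to $|\tilde w_j|/|w_j^*|$ for $j\in J_0$, and $e_j(\theta_k)$ decays exponentially for $j\in J_1$.
If $\tilde\theta$ lies in a sufficiently small ball around $\theta^*$, then $\theta_k\in W_k$ for all large $k$, so the trajectory meets $Z$.
Countably many such balls cover the points of each type, and Lemma \ref{lem_null} finishes the proof.
\end{proof}

\subsection{Convergence to global minima}

\begin{proof}[Proof of Theorem \ref{thm_avoid}]
Since $\Grad=\nabla\Loss$ is continuous on $U$, a limit $\theta^*\in U$ of a trajectory is a critical point.
Almost every trajectory is generic, so Propositions \ref{prop_unstable} and \ref{prop_nonstrict} show that $\theta^*\notin\Sad$ for almost every initialization.
Then $\Loss(\theta^*)=0$, or $\theta^*$ is a dead minimum.
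\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Take $\gamma_0$ from Theorem \ref{thm_conv}.
Every trajectory starting in $\Dom_K$ converges to a point of $U$, and its loss is nonincreasing.
Both assertions now follow from Theorem \ref{thm_avoid}.
\end{proof}

For leaky ReLU, every initialization with a density on $\Dom_K$ thus leads to zero loss with probability one.
For ReLU, training cannot succeed if all neurons start inactive.
With a small and centered outer layer, this is asymptotically the only way to fail.

\begin{corollary}
Let $\zeta=0$, and let $(w,b,v,c)$ be a bounded random vector with a density such that $u_1,\dots,u_N$ are independent and each neuron is inactive with probability $p$.
Let $\theta^\epsilon=(w,b,\epsilon v,\target(\frac{\alpha+\beta}{2})+\epsilon c)$.
Then there is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$,
\begin{equation*}
\lim_{\epsilon\downarrow0}\mathbb{P}\Big(\lim_{k\to\infty}\Loss(\Theta_k^{\gamma,\theta^\epsilon})=0\Big)=1-p^N.
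\end{equation*}
\end{corollary}

\begin{proof}
The probability never exceeds $1-p^N$.
Let $K$ bound $\norm{\theta^\epsilon}$ for $\epsilon\in[0,1]$, and take $\gamma_0$ from Theorem \ref{thm_conv}.
With probability $1-p^N$, we have $\theta^0\in\Dom_K$ and some $\sigma(u_j\cdot\bar x)$ is monotone and not constant on $[\alpha,\beta]$.
On this event, $\partial_{v_j}\Loss(\theta^0)\ne0$, so $\Loss(T(\theta^0))<\Loss(\theta^0)=\Loss_*$ by \eqref{eq_descent}.
By continuity, $\theta^\epsilon\in\Dom_K$ and $\Loss(T(\theta^\epsilon))<\Loss_*$ for all small $\epsilon$.
Since $\theta^\epsilon$ has a density for $\epsilon>0$, Theorem \ref{thm_main} and Fatou's lemma give the claim.
\end{proof}


\section{Proof of the convergence theorem}
\label{sec_proof}

We now prove Theorem \ref{thm_conv}, so $\target$ is a continuous piecewise polynomial.
From Section \ref{sec_networks}, we use only the notation and Lemma \ref{lem_reg}.
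We write $D_j(\theta)=\norm{u_j}^2-v_j^2$.
The letter $C$ denotes constants that may change from line to line.
They may depend on $N,\zeta,\alpha,\beta,\target$ and on the bounds named in each statement, but not on $\gamma$ or $\theta$.

\subsection{Auxiliary lemmas}

The first lemma is where we rely on the input being scalar.

\begin{lemma}
\label{lem_proj}
Let $J\subseteq\{1,\dots,N\}$, let $u_j\ne0$ for $j\in J$, and let $\Pi$ be the orthogonal projection of $L^2([\alpha,\beta])$ onto the space $V$ of all functions
\begin{equation}
\label{eq_span}
a_0+\sum_{j\in J}\sigma'(u_j\cdot\bar x)\,a_j\cdot\bar x,\qquad a_0\in\R,\ a_j\in\R^2.
\end{equation}
If $F$ is Lipschitz continuous, then $\Pi F$ has a representation \eqref{eq_span} in which all coefficients are bounded by $C(\sup|F|+\operatorname{Lip}F)$, with $C$ independent of the $u_j$ and of $F$.
\end{lemma}

\begin{proof}
The breakpoints in $(\alpha,\beta)$ cut $[\alpha,\beta]$ into intervals $I_0,\dots,I_n$ with $n\le N$.
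Let $S_{ij}\in\{\zeta,1\}$ be the value of $\sigma'(u_j\cdot\bar x)$ in the interior of $I_i$.
Only finitely many matrices $S$ can occur.
For each cut, some column of $S$ jumps there and nowhere else.
Hence the columns of $S$ and the constant vector together span $\R^{n+1}$.
So $V$ consists of all functions, continuous or not, that are affine on each $I_i$ and whose vector of slopes lies in the range of $S$.
This range is $\R^{n+1}$ or a hyperplane $\nu^\perp$, where we fix $\nu$ depending only on $S$.

The best affine approximation of $F$ on $I_i$ has the same mean as $F$ and the slope
\begin{equation*}
s_i=\frac{\iint_{I_i^2}(F(x)-F(y))(x-y)\,dx\,dy}{\iint_{I_i^2}(x-y)^2\,dx\,dy},\qquad|s_i|\le\operatorname{Lip}F.
\end{equation*}
The function $\Pi F$ has the same means, and its slope vector $s^*$ minimizes $\sum_i|I_i|^3(s_i^*-s_i)^2$ over the range of $S$.
So either $s^*=s$, or
\begin{equation*}
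s_i^*-s_i=-(\nu\cdot s)\frac{\nu_i|I_i|^{-3}}{\sum_k\nu_k^2|I_k|^{-3}}.
\end{equation*}
The right-hand side vanishes if $\nu_i=0$ and has modulus at most $|\nu\cdot s|/|\nu_i|$ otherwise.
Thus the slopes and intercepts of $\Pi F$ obey the asserted bound, regardless of the lengths $|I_i|$.
Coefficients in \eqref{eq_span} can be recovered from them by a linear map that depends only on $S$.
\end{proof}

The Cauchy--Schwarz inequality gives the next estimate with an extra factor $\norm{\theta}$.
The point is that this factor can be dropped.

\begin{lemma}
\label{lem_radial}
For every $D>0$ there is $C$ such that all $\theta\in U$ with $\max_jD_j(\theta)\le D$ satisfy
\begin{equation*}
-c\,\partial_c\Loss(\theta)-\sum_{j=1}^Nv_j\,\partial_{v_j}\Loss(\theta)\le C\norm{\nabla\Loss(\theta)}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $J=\{j\colon|v_j|>1\}$.
Each term with $j\notin J$ is at most $\norm{\nabla\Loss(\theta)}$ in modulus.
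These neurons also satisfy $\norm{u_j}^2\le1+D$, so
\begin{equation*}
F=\target-\sum_{j\notin J}v_j\sigma(u_j\cdot\bar x)
\end{equation*}
has $\sup|F|+\operatorname{Lip}F\le C$.
The function $R_\theta+F=c+\sum_{j\in J}v_j\sigma(u_j\cdot\bar x)$ lies in the space $V$ of Lemma \ref{lem_proj}.
With the bounded coefficients $a_0,a_j$ of $\Pi F$, we obtain
\begin{equation*}
\begin{split}
c\,\partial_c\Loss+\sum_{j\in J}v_j\,\partial_{v_j}\Loss
&=2\ip{R_\theta}{\Pi(R_\theta+F)}=2\norm{\Pi R_\theta}_2^2+2\ip{R_\theta}{\Pi F}\\
&\ge a_0\,\partial_c\Loss+\sum_{j\in J}a_j\cdot g_\theta(u_j).
\end{split}
\end{equation*}
Finally, $\norm{g_\theta(u_j)}\le\norm{\nabla_{u_j}\Loss}$ for $j\in J$.
\end{proof}

We use the following semi-algebraic case of Kurdyka's inequality \cite{Kurdyka1998}.
If $O\subseteq\R^d$ is open, bounded, and semi-algebraic and $F\colon O\to(0,\infty)$ is semi-algebraic and $C^1$, then there are $C,\epsilon>0$ and $\vartheta\in[0,1)$ such that $F^\vartheta\le C\norm{\nabla F}$ wherever $F<\epsilon$.
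Nothing is required of $F$ at the boundary of $O$.
This yields a global inequality with a weight; related inequalities at infinity are due to D'Acunto and Grandjean \cite{DAcGra2005}.

\begin{lemma}
\label{lem_KL}
For every $E>0$ there are a nonempty finite set $\Lev\subseteq[0,E]$, an exponent $\vartheta\in[\frac12,1)$, and $C$ such that all $\theta\in U$ with $\Loss(\theta)\le E$ satisfy
\begin{equation*}
\operatorname{dist}(\Loss(\theta),\Lev)^\vartheta\le C\jap{\theta}^{3/2}\norm{\nabla\Loss(\theta)}.
\end{equation*}
\end{lemma}

\begin{proof}
The loss is semi-algebraic, as was observed for ReLU in \cite{EbeJenRieWeiss2021}.
Indeed, it is rational once we fix the signs of all $w_j,b_j$ and the order of the breakpoints, the nodes of $\target$, and $\alpha,\beta$.

Let $\chi(\theta)=\theta/(q+\sqrt q)$ with $q=\jap{\theta}$.
The Jacobian of $\chi$ is symmetric.
Its eigenvalue orthogonal to $\theta$ is $1/(q+\sqrt q)\ge1/(2q)$, and its radial eigenvalue is
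\begin{equation*}
\frac{q+\sqrt q-\frac{\norm{\theta}^2}{q}\big(1+\frac1{2\sqrt q}\big)}{(q+\sqrt q)^2}\ge\frac{\sqrt q/2}{4q^2}=\frac{1}{8q^{3/2}}.
\end{equation*}
So $\chi$ is a semi-algebraic diffeomorphism of $\R^d$ onto the open unit ball, and $\tilde\Loss=\Loss\circ\chi^{-1}$ satisfies $\norm{\nabla\tilde\Loss(\chi(\theta))}\le8\jap{\theta}^{3/2}\norm{\nabla\Loss(\theta)}$ for $\theta\in U$.
For $y\in[0,E]$, apply Kurdyka's inequality to $|\tilde\Loss-y|$ on $\chi(U)\cap\{\tilde\Loss\ne y\}$.
We get $\epsilon_y\in(0,1]$, $\vartheta_y\in[\frac12,1)$, and $C_y$ such that
\begin{equation*}
|\Loss(\theta)-y|^{\vartheta_y}\le C_y\jap{\theta}^{3/2}\norm{\nabla\Loss(\theta)}\qquad\text{whenever }\theta\in U\text{ and }|\Loss(\theta)-y|<\epsilon_y.
\end{equation*}
Finitely many of the intervals $(y-\epsilon_y,y+\epsilon_y)$ cover $[0,E]$.
Let $\Lev$ be the set of their centers, and take the largest of their exponents and constants.
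\end{proof}

\subsection{Boundedness and convergence of the iterates}

We first bound every finite piece of a trajectory along which the loss decreases sufficiently.
Without the weight, length estimates that are uniform across several critical values appear in \cite{Kurdyka1998,Josz2023}.

\begin{proposition}
\label{prop_length}
For every $K>0$ there is $M\ge K$ with the following property.
Let $\gamma\in(0,1]$, $n\in\N_0$, $\norm{\theta_0}\le K$, and $\theta_{k+1}=T(\theta_k)$.
If $\theta_k\in U$ and \eqref{eq_descent} holds for all $k<n$, then $\norm{\theta_0}+\sum_{k<n}\norm{\theta_{k+1}-\theta_k}\le M$.
\end{proposition}

\begin{proof}
Let $E=\max_{\norm{\theta}\le K}\Loss(\theta)$, take $\Lev$ and $\vartheta$ from Lemma \ref{lem_KL}, and put $\omega(y)=\operatorname{dist}(y,\Lev)$.
Write $s_k=\norm{\theta_{k+1}-\theta_k}$, $L_k=\Loss(\theta_k)$, and $\Delta_k=L_k-L_{k+1}$.
By \eqref{eq_descent}, we have $s_k^2\le2\Delta_k$ for $k<n$, so $\sum_{k<n}s_k^2\le2E$.
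We claim that
\begin{equation}
\label{eq_weighted}
s_k\jap{\theta_k}^{-3/2}\le C\int_{L_{k+1}}^{L_k}\omega(y)^{-\vartheta}\,dy.
\end{equation}
This is trivial if $\Delta_k=0$.
Otherwise, let $\mu=\max\{\omega(L_k),\Delta_k\}$.
Then $\omega\le2\mu$ on $[L_{k+1},L_k]$, so the integral is at least $\Delta_k\mu^{-\vartheta}/2$.
If $\mu=\omega(L_k)$, then Lemma \ref{lem_KL} and \eqref{eq_descent} give
\begin{equation*}
s_k\jap{\theta_k}^{-3/2}\le C\gamma\norm{\nabla\Loss(\theta_k)}^2\mu^{-\vartheta}\le2C\Delta_k\mu^{-\vartheta}.
\end{equation*}
If $\mu=\Delta_k$, then $s_k\le\sqrt{2\Delta_k}\le\sqrt2E^{\vartheta-1/2}\Delta_k\mu^{-\vartheta}$.
This proves \eqref{eq_weighted}.
Since $\omega^{-\vartheta}$ is integrable on $[0,E]$,
\begin{equation}
\label{eq_weighted_sum}
\sum_{k<n}s_k\jap{\theta_k}^{-3/2}\le C.
\end{equation}

Next, the identity $u_j\cdot\nabla_{u_j}\Loss=v_j\partial_{v_j}\Loss$ implies
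\begin{equation}
\label{eq_balance}
D_j(T(\theta))=D_j(\theta)+\gamma^2\big(v_j^2\norm{g_\theta(u_j)}^2-h_\theta(u_j)^2\big)\qquad\text{for }\theta\in U.
\end{equation}
So $D_j$ increases by at most $s_k^2$ in step $k$, and $D_j(\theta_k)\le K^2+2E$ for $k\le n$.
Let $\Phi_k$ be the value of $1+c^2+\norm{v}^2$ at $\theta_k$.
Then $\jap{\theta_k}^2\le C\Phi_k$, and Lemma \ref{lem_radial} gives $\Phi_{k+1}-\Phi_k\le Cs_k+s_k^2\le(C+\sqrt{2E})s_k$.
By concavity of the fourth root,
\begin{equation*}
\Phi_{k+1}^{1/4}-\Phi_k^{1/4}\le\tfrac14\Phi_k^{-3/4}(\Phi_{k+1}-\Phi_k)\le Cs_k\jap{\theta_k}^{-3/2}.
\end{equation*}
By \eqref{eq_weighted_sum}, $\Phi_k$ and hence $\jap{\theta_k}$ are bounded by a constant for $k\le n$.
A second use of \eqref{eq_weighted_sum} bounds $\sum_{k<n}s_k$.
\end{proof}

From now on, fix $K$ and the corresponding $M$.
Let $\Lambda$ be the constant of Lemma \ref{lem_reg}.(ii) for the radius $M+1$, and set
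\begin{equation*}
\gamma_0=\frac1{10\Lambda}.
\end{equation*}
Let $\gamma\in(0,\gamma_0]$ and $\theta_0\in\Dom_K$.
We show by induction on $n$ that $\theta_0,\dots,\theta_n\in\Dom_M$ and that \eqref{eq_descent} holds for $k<n$.
This is clear for $n=0$.
Assume it for $n$.
The step from $\theta_n$ has length at most $1/10$, and it changes each of $u_j$ and $v_j$ by at most $\norm{u_j}/10$.
So the segment from $\theta_n$ to $\theta_{n+1}$ lies in the set on which $\nabla\Loss$ is $\Lambda$-Lipschitz, and \eqref{eq_descent} follows for $k=n$.
Proposition \ref{prop_length} then gives $\norm{\theta_{n+1}}\le M$.
By \eqref{eq_balance} and $|h_\theta(u)|\le\norm{u}\norm{g_\theta(u)}$,
\begin{equation*}
D_j(\theta_{n+1})\ge\big(1-\gamma^2\norm{g_{\theta_n}(u_j)}^2\big)D_j(\theta_n)>0.
\end{equation*}
This completes the induction.
By Proposition \ref{prop_length}, the step lengths $s_k=\norm{\theta_{k+1}-\theta_k}$ satisfy $\sum_ks_k\le M$.
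In particular, $\theta_k$ converges to some $\theta^*$ with $\norm{\theta^*}\le M$.

\subsection{Non-degeneracy of the limit}

The last display still allows $D_j(\theta_k)$ to tend to zero.
The next lemma excludes this.
It shows that $\theta^*\in\Dom_M\subseteq U$, so that $\nabla\Loss(\theta^*)=0$ by continuity, and it thereby completes the proof of Theorem \ref{thm_conv}.

\begin{lemma}
For every $j$, we have $\inf_kD_j(\theta_k)>0$.
\end{lemma}

\begin{proof}
In this proof, $(u_k,v_k)$ denotes the $j^{th}$ neuron of $\theta_k$.
With $\xi(\varphi)=(\cos\varphi,\sin\varphi)$, write
\begin{equation*}
u_k=r_k\xi(\varphi_k),\qquad r_k=e^{\lambda_k}\cosh z_k,\qquad v_k=e^{\lambda_k}\sinh z_k,
\end{equation*}
so that $D_j(\theta_k)=e^{2\lambda_k}$.
Let $\eta_k(\varphi)=h_{\theta_k}(\xi(\varphi))$.
By Lemma \ref{lem_reg}, we have $|\eta_k|,|\eta_k'|\le\Lambda$ and $|\eta_{k+1}-\eta_k|\le\Lambda s_k$, and $\eta_k'$ is $2\Lambda$-Lipschitz.
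Put
\begin{equation*}
a_k=\operatorname{artanh}(\gamma\eta_k(\varphi_k)),\qquad a_k^*=\operatorname{artanh}(\gamma\eta_k(\varphi_{k+1})).
\end{equation*}
Since $\operatorname{artanh}$ is $2$-Lipschitz on $[-\frac1{10},\frac1{10}]$, we have $|a_k|\le\frac14$ and $|a_{k+1}-a_k^*|\le s_k$.
We will show that $\mathcal{V}_k=\lambda_k-a_kz_k$ is almost nondecreasing.

\emph{Radial motion.}
The update reads
\begin{equation*}
u_{k+1}=\tilde r_k\xi(\varphi_k)-\gamma v_k\eta_k'(\varphi_k)\xi'(\varphi_k),\qquad
\tilde r_k=r_k-v_k\tanh a_k,\qquad
v_{k+1}=v_k-r_k\tanh a_k.
\end{equation*}
By the addition formulas, $(\tilde r_k,v_{k+1})=e^{\tilde\lambda_k}(\cosh\tilde z_k,\sinh\tilde z_k)$, where
\begin{equation}
\label{eq_hyperbolic}
\tilde z_k=z_k-a_k,\qquad\tilde\lambda_k=\lambda_k-\log\cosh a_k\ge\lambda_k-a_k^2/2.
\end{equation}
As $r_{k+1}\ge\tilde r_k$, we have $\lambda_{k+1}\ge\tilde\lambda_k$.
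The equality $e^{\lambda_{k+1}}\sinh z_{k+1}=e^{\tilde\lambda_k}\sinh\tilde z_k$ then shows that $z_{k+1}$ lies between $0$ and $\tilde z_k$.
Since $(\log\sinh)'\ge1$ on $(0,\infty)$, it also shows that
\begin{equation}
\label{eq_gain}
\lambda_{k+1}-\tilde\lambda_k\ge|z_{k+1}-\tilde z_k|.
\end{equation}

\emph{Angular motion.}
Since $\tilde r_k\ge r_k/2$, we may take
\begin{equation*}
\varphi_{k+1}=\varphi_k-\arctan\big(\gamma v_k\eta_k'(\varphi_k)/\tilde r_k\big)=\varphi_k-y_k\operatorname{sign}(z_k)\eta_k'(\varphi_k)
\end{equation*}
with $0\le y_k\le2\gamma|\tanh z_k|$.
This is a gradient step for the function $\operatorname{sign}(z_k)\eta_k$ with stepsize $y_k\le1/\Lambda$, so it does not increase that function.
Hence
\begin{equation*}
z_k(a_k^*-a_k)\le0,\qquad|a_k^*-a_k|\le4\gamma^2\Lambda^2|z_k|\le|z_k|/2.
\end{equation*}
If $z_kz_{k+1}\ge0$, these inequalities give $z_{k+1}(a_k^*-a_k)\le0$.
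Otherwise, $z_k$ and $\tilde z_k=z_k-a_k$ have opposite signs, so $|z_k|,|z_{k+1}|\le|a_k|$.
In both cases $z_{k+1}(a_k^*-a_k)\le a_k^2/2$, and therefore
\begin{equation}
\label{eq_angular}
z_{k+1}(a_{k+1}-a_k)\le a_k^2/2+s_k|z_{k+1}|.
\end{equation}

\emph{Conclusion.}
By \eqref{eq_hyperbolic}, \eqref{eq_gain}, and \eqref{eq_angular},
\begin{equation*}
\begin{split}
\mathcal{V}_{k+1}-\mathcal{V}_k
&=\big[\lambda_{k+1}-\tilde\lambda_k-a_k(z_{k+1}-\tilde z_k)\big]+\big[\tilde\lambda_k-\lambda_k+a_k^2\big]-z_{k+1}(a_{k+1}-a_k)\\
&\ge-s_k|z_{k+1}|.
\end{split}
\end{equation*}
Let $\mu_k=\log(2M)-\lambda_k$.
From $e^{\lambda_k+|z_k|}=r_k+|v_k|\le2M$, we get $|z_k|\le\mu_k$.
Choose $m$ with $\sum_{k\ge m}s_k\le\frac14$.
For all $n\ge m$,
\begin{equation*}
\mu_n=\log(2M)-\mathcal{V}_n-a_nz_n\le\log(2M)-\mathcal{V}_m+\tfrac12\max_{m\le k\le n}\mu_k.
\end{equation*}
It follows that $\sup_{n\ge m}\mu_n\le2(\log(2M)-\mathcal{V}_m)$.
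So $\lambda_k$ is bounded from below.
\end{proof}

\subsection{The gradient flow}

In continuous time, the loss decreases without any smoothness requirement, so no condition on the initialization is needed.
In the next statement, nothing is prescribed for the inner parameters of a degenerate neuron.
It therefore covers the generalized gradient used in \cite{EbeJenRieWeiss2021,JenRie2023}.

\begin{theorem}
\label{thm_flow}
Let $\target$ be a continuous piecewise polynomial and let $\Theta\colon[0,\infty)\to\R^d$ be locally absolutely continuous.
Assume that, at almost every time, $\dot c=-\partial_c\Loss(\Theta)$, $\dot v_j=-\partial_{v_j}\Loss(\Theta)$ for all $j$, and $\dot u_j=-\nabla_{u_j}\Loss(\Theta)$ for all $j$ with $u_j\ne0$.
Then $\int_0^\infty\norm{\dot\Theta}\,dt<\infty$.
In particular, $\Theta$ is bounded and converges.
\end{theorem}

\begin{proof}
The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.
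So, at almost every time $t$, all degenerate neurons satisfy $\dot u_j=0$.
They also satisfy $\dot v_j=0$, and their contribution to $\NN_{\Theta(s)}$ is $o(|s-t|)$.
Thus $-\dot\Theta(t)$ is the gradient of the loss of the subnetwork of non-degenerate neurons, padded with zeros.
It follows that $\frac{d}{dt}\Loss(\Theta)=-\norm{\dot\Theta}^2$ almost everywhere and that every $D_j(\Theta)$ is constant.

Lemmas \ref{lem_radial} and \ref{lem_KL} hold for each of the widths $0,\dots,N$.
Apply them with $E=\Loss(\Theta(0))+1$, let $\omega$ be the distance to the union of the resulting sets $\Lev$, and let $\vartheta$ be the largest exponent.
With $\Phi=1+c^2+\norm{v}^2$ and constants depending on $\Theta(0)$, we obtain almost everywhere
\begin{equation*}
\omega(\Loss(\Theta))^\vartheta\le C\jap{\Theta}^{3/2}\norm{\dot\Theta},\qquad\dot\Phi\le C\norm{\dot\Theta},\qquad\jap{\Theta}^2\le C\Phi.
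\end{equation*}
The set of times with $\omega(\Loss(\Theta))=0$ is a finite union of level sets of $\Loss(\Theta)$, so $\dot\Theta=0$ almost everywhere on it.
Hence
\begin{equation*}
\int_0^\infty\norm{\dot\Theta}\jap{\Theta}^{-3/2}\,dt\le C\int_0^E\omega(y)^{-\vartheta}\,dy<\infty.
\end{equation*}
Since $\frac{d}{dt}\Phi^{1/4}\le C\norm{\dot\Theta}\jap{\Theta}^{-3/2}$, the trajectory is bounded, and the last display then bounds its length.
\end{proof}


\end{document}
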